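# One Friend Can Replace Exploration: Greedy Linear Bandits with Side-Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether side-observations in a social network can take the place of exploration. Articles are unit vectors in $\mathbb R^d$, each user has her own unknown coefficient vector, and an article shown to a user is also rated by her friends. After a fixed, generic warm-up, the greedy algorithm shows each user the best article under her least-squares estimate. On an isolated user its regret is linear. We prove that on a pair of friends its regret is $O(\sqrt T\,\mathrm{polylog}\,T)$ in every dimension, almost surely for almost all coefficients. For $d\ge3$ no algorithm has a smaller exponent. We determine exactly which complete graphs and warm-ups lead to learning. In an arbitrary network, two friends with the same neighborhood always learn, and for $d=2$ so does every user who has a friend. More links are not always better: one extra link can raise the regret exponent from $1/2$ to at least $2/3$.

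## 1 Introduction

A recommender system explores by showing articles that it believes to be inferior. Users bear this cost, and a platform may prefer to show only what currently looks best. Such a greedy rule can settle on a wrong article whose ratings never reveal the mistake.

Singh, Liu, Liu and Shroff (2020) study recommendations on a social network. Each user has her own linear pay-off function, and an article shown to one user is also rated by her friends. Their algorithms use these side-observations to make exploration cheaper. We ask whether side-observations make it unnecessary, and how many friends this takes.

In this model a friend's ratings say nothing about my preferences. A friend supplies only *articles* for me to rate. Greedy recommendations converge, so in the limit a user with $k$ friends rates just $k+1$ directions. This suggests that $d-1$ friends are needed. Moreover, wrong self-confirming beliefs exist on every graph. If each estimate is the projection of the true vector on one common hyperplane, then all greedy articles lie in that hyperplane, and all mean ratings are predicted correctly.

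Nevertheless, a pair of friends learns in every dimension. Consider a poorly explored direction. The components of the estimates along it receive noise proportional to their own size. For one user, this component behaves like a time-changed Brownian motion on a line, and is absorbed at zero. For two friends, it behaves like a *planar* Brownian motion, which is not absorbed. Their independent estimation errors keep exploration going, and we show that they do so at nearly the optimal rate.

### 1.1 Related Work

*Side-Observations*: Graph feedback was introduced by Mannor and Shamir (2011). It was studied for stochastic rewards by Caron et al. (2012) and Buccapatnam et al. (2014). Their algorithms, like those of Singh et al. (2020), explore deliberately. We keep the feedback model and the estimator of Singh et al. We replace their finite set of articles by the sphere, so that recommendations respond to small changes in the estimates.

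*Failure of Greedy Algorithms*: Lai and Robbins (1982) showed that iterated least squares can converge to a wrong action. Kaji, Kandori and Yamamoto (2026) prove that, for a single decision maker with a smooth rule, incomplete learning generically has probability one. Our statement about an isolated user is the analogue on the sphere, and we include it only as a baseline. For finite model classes, Slivkins, Xu and Zuo (2025) show that a wrong self-confirming model causes failure with positive probability. In our continuous model greedy succeeds although such models exist. Bala and Goyal (1998) study myopic agents on a network who all face the same bandit.

*Success of Greedy Algorithms*: Kannan et al. (2018) and Bastani, Bayati and Khosravi (2021) obtain near-optimal regret when exogenous contexts are diverse in all directions. We have no exogenous contexts, and for two friends the limiting design has rank two.

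*Ensemble Sampling*: This method also fits several estimates to a common design, but it injects artificial noise. Janz, Litvak and Szepesvári (2024) obtain $\tilde O(\sqrt T)$ regret with $O(d\log T)$ estimates. Janz, Akhavan and Szepesvári (2026) show that order $d$ estimates are necessary, because play stays in the span of the initial ones. We use their observation in Theorem 1(b). In our setting the obstruction disappears once the warm-up is anisotropic.

### 1.2 Our Contributions

Let $\mu$ be the largest multiplicity of an eigenvalue of the warm-up Gram matrix. Generically $\mu=1$.

1. On the complete graph with $N$ users, greedy has sublinear regret if and only if $N\ge\max(2,\mu)$. The regret is then $O(\sqrt T\,\mathrm{polylog}\,T)$, and it is $O(\log^2T)$ if $N\ge d$. Its exponent is optimal in both cases (Theorems 1 and 2).
2. Let $\mu=1$. In any network, two friends with the same neighborhood both learn. For $d=2$, a user learns if and only if she has a friend (Theorem 3).
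3. A user with $d-2$ well-connected friends forces a regret exponent of at least $2/3$. Consequently, adding a link can increase the regret polynomially (Theorem 4).

## 2 Problem Setting

The network is an undirected graph $\mathcal G$ with $N$ users. The set $\mathcal N_i$ consists of user $i$ and her friends. User $i$ has an unknown vector $\theta_i\in\mathbb R^d$, where $d\ge2$. In round $t$ each user $j$ is shown a unit vector $U_j(t)$, and we observe
$$y_{(j,i)}(t)=U_j(t)^\top\theta_i+\eta_{(j,i)}(t),\qquad j\in\mathcal N_i .$$
The noises are independent standard Gaussians.

Before round 1, everybody is shown the same fixed finite list of articles, with Gram matrix $\Sigma\succ0$. Let $\mu$ be the largest multiplicity of an eigenvalue of $\Sigma$. Showing the $k$-th coordinate vector $k$ times gives $\mu=1$, while showing each once gives $\mu=d$. Put
$$G_i(t)=|\mathcal N_i|\,\Sigma+\sum_{s\le t}\sum_{j\in\mathcal N_i}U_j(s)U_j(s)^\top,\qquad P_i(t)=G_i(t)^{-1}.$$
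Let $m_i(t)$ be the least-squares estimate of $\theta_i$ from all of $i$'s ratings.

**Notation**: We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. Singular values are $\sigma_1\ge\sigma_2\ge\cdots$. The matrix $A_i(t)$ has columns $U_j(t+1)$, $j\in\mathcal N_i$. We set $L_i=A_i^\top P_iA_i$ and $\ell_i=\operatorname{tr}L_i$. A prime denotes the value one round later, so $G_i'=G_i+A_iA_i^\top\preceq(1+\ell_i)G_i$. Positive constants $c,C$ may change from line to line.

**Learning Algorithm and Regret**: The greedy algorithm plays
$$U_i(t+1)=m_i(t)/|m_i(t)|.$$
With $u_i^\star=\theta_i/|\theta_i|$, the pathwise regret is $R(T)=\sum_iR_i(T)$, where
$$R_i(T)=\sum_{t\le T}\big(|\theta_i|-U_i(t)^\top\theta_i\big)=\frac{|\theta_i|}2\sum_{t\le T}|U_i(t)-u_i^\star|^2 .$$
The *regret exponent* is $\limsup_T\log R(T)/\log T$. User $i$ *learns* if $P_i(t)\to0$.

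All theorems hold almost surely (a.s.), by which we mean with probability one for Lebesgue-almost every $(\theta_1,\dots,\theta_N)$. Constants in $O(\cdot)$ may be random.

### 2.1 Preliminaries

We use the Bayesian embedding of Sternby (1977) and Kumar (1990). Draw the $m_i(0)$ as independent standard Gaussians, and then draw $\theta_i\sim N(m_i(0),P_i(0))$ independently. The pair $(\theta,m(0))$ has a positive density. Hence the probability-one events of this model are exactly those that hold a.s. in the sense above.

All probabilities below refer to this model. Given the history $\mathcal F_t$, the $\theta_i$ are independent $N(m_i(t),P_i(t))$, and
$$m_i'=m_i+P_i'A_i(I+L_i)^{1/2}\xi_i. \tag{1}$$
Here the $\xi_i$ are independent standard Gaussian vectors, independent of $\mathcal F_t$. Under the greedy algorithm, $A_i$ and $P_i'$ are $\mathcal F_t$-measurable.

The following lemmas are proved in Appendix A.

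**Lemma 1.** *Under the greedy algorithm, the following hold a.s.*

*(a) The estimate $m_i(t)$ converges, $\inf_t|m_i(t)|>0$, and $\ell_i(t)\to0$.*

*(b) If $i$ learns, then $m_i(t)\to\theta_i$ and $R_i(T)=o(T)$. Otherwise $R_i(T)/T$ has a positive limit.*

*(c) We have $|G_i(t)^{1/2}(m_i(t)-\theta_i)|^2=O(\log t)$ and $R_i(T)=O\big(\log T\sum_{t<T}\|P_i(t)\|\big)$.*

*(d) If $d$ members of $\mathcal N_i$ learn, then $\|P_i(t)\|=O(1/t)$ and $R_i(T)=O(\log^2T)$.*

*Under any algorithm, the following holds a.s.*

*(e) If $R_i(T)=O(T^\gamma)$ with $0<\gamma<1$, then $\|P_i(t)\|\le t^{\gamma-1+o(1)}$.*

**Lemma 2.** *Let $\xi$ be a sum of independent centered Gaussian vectors, not all zero, each isotropic on a subspace of dimension at least two. Then $\mathbb E\log|y+\xi|>\log|y|$ for every $y$.*

**Lemma 3.** *Let $G\succ0$, $G'=G+AA^\top$ and $\ell=\operatorname{tr}(A^\top G^{-1}A)$. Let $0<a\le b$, and suppose that neither $G$ nor $G'$ has an eigenvalue in $(a/2,a)\cup(b,2b)$. Let $\Pi,\Pi'$ be their spectral projections for $[a,b]$. Then, for $0\le r<d$,*
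$$\Pi\,(G'/a)^r\,\Pi'A=(G/a)^r\Pi A+\sum_{q=0}^{d-1}(G/a)^q\,\Pi A\,F_{qr},\qquad\|F_{qr}\|\le C\ell,$$
*where $C$ depends only on $d$ and an upper bound for $b/a$. In particular, $|\Pi\Pi'A-\Pi A|\le C\ell\,|\Pi A|$.*

**Lemma 4.** *Let $\mu=1$. Under the greedy algorithm, a.s. every $G_i(t)$ has simple spectrum, and none of its eigenvectors is orthogonal to $m_i(t)$.*

We often *localize*. Suppose that some adapted bounds hold eventually on an event. We impose them from a deterministic time $t_0$, with deterministic constants, and stop the process at their first violation $\zeta$. Countably many events of the form $\{\zeta=\infty\}$ cover the original event.

## 3 Lower Bounds

**Theorem 1.** *(a) If some user has fewer than $d-1$ friends, then every algorithm has regret exponent at least $1/2$ a.s.*

*(b) If $\mathcal G$ is complete and $N<\max(2,\mu)$, then the greedy algorithm has linear regret a.s.*

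*Proof.* (a) We use the usual trade-off on the sphere (Rusmevichientong and Tsitsiklis, 2010). Let $|\mathcal N_i|<d$, and take a unit vector $v$ orthogonal to all $\theta_j$ with $j\in\mathcal N_i$. If $R(T)=O(T^\gamma)$, then $v^\top G_i(T)v=O(T^\gamma)$. Lemma 1(e) gives $1-\gamma\le\gamma$.

(b) All users have the same matrix $G$. If $N<\mu$, some eigenvector $v$ of $G(0)$ is orthogonal to every $m_i(0)$. By (1) and induction, $G(t)v=G(0)v$ and $v^\top m_i(t)=0$ for all $t$. So nobody learns.

It remains to treat $N=\mu=1$. Let $\lambda_1<\dots<\lambda_d$ be the eigenvalues of $G$, let $k$ be a unit eigenvector for $\lambda_1$, and put $u=m/|m|$. Evaluating the characteristic polynomial of $G'$ at $\lambda_1$, and that of $G$ at $\lambda_1'$, gives
$$(k^\top u)^2=(\lambda_1'-\lambda_1)\prod_{l>1}\frac{\lambda_l'-\lambda_1}{\lambda_l-\lambda_1},\qquad (k'^\top u)^2=(\lambda_1'-\lambda_1)\prod_{l>1}\frac{\lambda_l-\lambda_1'}{\lambda_l'-\lambda_1'}.$$
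By interlacing, $\lambda_d'|k'^\top u|\le\lambda_d|k^\top u|$. Hence $V=\lambda_d|k^\top m|$ satisfies
$$V'\le V\,|1+s\xi|,\qquad s=\frac{(1+\ell)^{1/2}}{\lambda_1'|m|}.$$

Suppose that the user learns. Then $s\to0$. For small $s$ we have $\mathbb E|1+s\xi|^{1/2}\le1$, so after localization $\sqrt V$ is a nonnegative supermartingale. Thus $V$ is bounded. Since $\lambda_d\ge t/d$, we get $\lambda_1'-\lambda_1\le(k^\top u)^2=O(t^{-2})$. So $\lambda_1$ is bounded, a contradiction. Lemma 1(b) completes the proof. ∎

## 4 Greedy Algorithm on Complete Graphs

Our main result shows that Theorem 1(b) lists the only obstructions.

**Theorem 2.** *Let $\mathcal G$ be complete and $N\ge\max(2,\mu)$. Then a.s. the greedy algorithm satisfies*
$$R(T)=O\big(\sqrt T\,(\log T)^{22\cdot2^d}\big).$$
*If $N\ge d$, then $R(T)=O(\log^2T)$.*

We first set up the proof. Drop the index $i$ from $G,P,A,L,\ell$, and put $M=[m_1,\dots,m_N]$. We track the Krylov matrix
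$$K_t=[M,\,GM,\,\dots,\,G^{d-1}M].$$
Its smallest singular value measures how far the estimates are from being trapped in a proper $G$-invariant subspace. This is the controllability matrix of linear control theory, and the update of $G$ acts on it as a state feedback.

*Localization.* Fix $\rho>0$ and $t_0$. Let $\zeta$ be the first $t\ge t_0$ at which $\ell(t)>\varepsilon$ or some $|m_i(t)|\notin[\rho,1/\rho]$. Here $\varepsilon\le1/4$ is a small constant, and all constants may depend on $d,N,\Sigma,\rho$. By Lemma 1(a), it suffices to prove the theorem on $\{\zeta=\infty\}$. For $t_0\le t<\zeta$, equation (1) reads
$$M'=M+P'MB\,\Xi. \tag{2}$$
Here $\Xi$ is an $N\times N$ standard Gaussian matrix. The matrix $B=\operatorname{diag}(1/|m_j|)(I+L)^{1/2}$ has singular values in $[c,C]$.

*Windows.* Fix a large $T$ and put $\Lambda=\log T$. Divide $[t_0,\zeta\wedge T]$ into windows $[s,\tau]$, closing a window as soon as $\sum_{s\le t<\tau}\ell(t)\ge1/4$. Within a window, the sum of the $\ell(t)$ is at most $1/2$, so $G(s)\preceq G(t)\preceq2G(s)$. Every window except the last raises $\log\det G$ by at least $1/8$. Hence there are at most $C\Lambda$ windows. This is the determinant count of Abbasi-Yadkori et al. (2011).

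*Clusters.* Split the spectrum of $G(s)$ wherever consecutive eigenvalues have ratio above $4$. For a resulting cluster, let $a$ be its smallest eigenvalue and $b$ twice its largest. Put $p=1/a\le C$. Then $b\le4^da$, and Lemma 3 applies throughout the window. With $\Pi_t$ the spectral projection of $G(t)$ for $[a,b]$, define
$$X_t=|\Pi_tM|,\qquad Z_t=[\Pi_tM,\,(G/a)\Pi_tM,\,\dots,\,(G/a)^{d-1}\Pi_tM].$$
Note that $cX_t\le\sigma_1(Z_t)\le CX_t$. From each cluster with $k$ eigenvalues, take the $k$ largest singular values of $Z_t$. We call the resulting $d$ numbers the *pooled values*.

The next two lemmas are proved in Appendix B.

**Lemma 5.** *A.s., $K_t$ has rank $d$ for all $t$. At every time in a window, $\sigma_r(K_t)$ and the $r$-th largest pooled value agree up to a factor $T^C$.*

For $H\ge\Lambda$, call a cluster *$H$-visible* if $X_s\ge e^{-H}$. Call the window *$H$-good* if every $H$-visible cluster satisfies
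$$p^2(\tau-s)\le H^2\Lambda^{12}\qquad\text{and}\qquad\sigma_k(Z_\tau)\ge e^{-H^2\Lambda^{16}}\sigma_k(Z_s)\ \text{ for all }k .$$

**Lemma 6.** *(a) Every cluster satisfies $\mathbb E[\log_+(1/X_\tau)\mid\mathcal F_s]\le\log(1/X_s)+C$.*

*(b) Given $\mathcal F_s$, the window is $H$-good with probability at least $1-C\Lambda^{-4}$.*

Part (a) says that the largest singular value of a cluster has no tendency to fall, however small it is. The other singular values can fall, but part (b) bounds their loss in terms of the largest. This allows an induction on the rank.

*Proof of Theorem 2.* Put $D_r(t)=\log_+(1/\sigma_r(K_t))$ and $D_0=0$. Let $H_0=\Lambda^2$ and $H_r=H_{r-1}^2\Lambda^{20}$, so that $H_r=\Lambda^{22\cdot2^r-20}$. We work on the event $\{D_d(t_0)\le\Lambda\}$, which a.s. holds for all large $T$. We claim that, outside an event of probability $C\Lambda^{-3}$,
$$D_r\le H_r/2\quad\text{at every window endpoint.} \tag{3}$$

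This is trivial for $r=0$. Assume it for $r-1$, and write $H=H_{r-1}$. Consider a window with $D_{r-1}(s)\le H/2$. By Lemma 5, the $r-1$ largest pooled values at time $s$ are at least $e^{-H}$ and belong to $H$-visible clusters. There are two cases.

*The $r$-th largest pooled value also belongs to an $H$-visible cluster.* If the window is $H$-good, then
$$D_r(\tau)\le D_r(s)+H^2\Lambda^{16}+C\Lambda .$$

*It belongs to a cluster that is not $H$-visible.* It is then the largest singular value of that cluster, so this cluster has $\log(1/X_s)\le D_r(s)+C\Lambda$. If the window is $H$-good, this cluster and the visible ones supply $r$ pooled values at time $\tau$, which show that
$$D_r(\tau)\le\log_+(1/X_\tau)+H+H^2\Lambda^{16}+C\Lambda .$$

Using Lemma 6(a) in the second case, we obtain in both cases
$$\mathbb E\big[D_r(\tau)\mathbf 1\{H\text{-good}\}\mid\mathcal F_s\big]\le D_r(s)+2H^2\Lambda^{16}.$$

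Follow $D_r$ along the window endpoints. Set it to zero permanently after any window that is not $H$-good or that starts with $D_{r-1}>H/2$. The resulting process is nonnegative, starts below $\Lambda$, and has total drift at most $CH^2\Lambda^{17}$. By the maximal inequality, it exceeds $H_r/2$ with probability at most $C\Lambda^{-3}$. By Lemma 6(b) and the induction hypothesis, the probability that it is ever set to zero is also at most $C\Lambda^{-3}$. This proves (3).

When (3) holds for $r=d$, every cluster of every window is $H_d$-visible. Apply Lemma 6(b) to the lowest cluster of each window, for which $p\ge\|P(t)\|$. Outside an event of probability $C\Lambda^{-3}$,
$$\sum_{t_0\le t<\zeta\wedge T}\|P(t)\|^2\le C\Lambda^{13}H_d^2 .$$
The exceptional probabilities are summable along $T=2^n$, and $\|P(t)\|$ is nonincreasing. Hence, a.s. on $\{\zeta=\infty\}$,
$$\|P(t)\|=O\big(t^{-1/2}(\log t)^{22\cdot2^d-13}\big).$$
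Parts (c) and (d) of Lemma 1 finish the proof. ∎

## 5 Greedy Algorithm on General Networks

**Theorem 3.** *Let $\mu=1$ and let $\mathcal G$ be arbitrary.*

*(a) If $i\ne j$ and $\mathcal N_i=\mathcal N_j$, then a.s. both users learn.*

*(b) If $d=2$, then a.s. every user who has a friend learns and has $R_i(T)=O(\log^2T)$.*

The proof is in Appendix C. The rate of Theorem 2 does not extend to all networks. A friend who learns quickly stops fluctuating, and so supplies little exploration.

**Theorem 4.** *Let $d\ge3$. Suppose that some user has exactly $d-2$ friends, each of whom has at least $d-1$ friends. Then a.s. the greedy algorithm has regret exponent at least $2/3$.*

The proof is in Appendix D. Combining Theorems 1, 2 and 4 gives an analogue of Braess's paradox.

**Corollary 1.** *Let $d=3$ and $\mu\le2$. On two disjoint pairs of friends, the greedy algorithm has regret exponent exactly $1/2$. After one link is added between the pairs, its exponent is at least $2/3$.*

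## 6 Discussion

For a pair of friends, rating each other's recommendations replaces deliberate exploration at no loss in the regret exponent. Our guarantees are asymptotic and exclude a null set of coefficients. The power of $\log T$ in Theorem 2 has not been optimized.

We conjecture that, for $\mu=1$, every user with a friend learns in every network and every dimension. We have proved this only in the cases covered by Theorems 2 and 3, and for users who inherit it through Lemma 1(d).

# Appendix

## A Proofs of the Preliminary Results

**Proof of Lemma 1.** We omit the index $i$.

(a) If $m\ne0$, then (1) gives $m^\top m'$ positive conditional variance. So $m(t)\ne0$ for all $t$. The martingale $m(t)$ and the decreasing sequence $P(t)$ have limits $m_\infty,P_\infty$. Given $\mathcal F_\infty$, we have $\theta\sim N(m_\infty,P_\infty)$.

The matrix $P_\infty$ is singular because $\operatorname{tr}G(t)\to\infty$. On $\{m_\infty=0\}$ we therefore have $\delta^{-d}\,\mathbb P(|\theta|\le\delta\mid\mathcal F_\infty)\to\infty$ as $\delta\to0$. Since $\mathbb P(|\theta|\le\delta)=O(\delta^d)$, Fatou's lemma shows that this event is null.

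Thus $A(t)$ converges. As $P-P'=PA(I+L)^{-1}A^\top P\to0$, we get $P(t)A(t)\to0$. Hence $\ell(t)\to0$ and $P_\infty m_\infty=0$.

(b) If $P_\infty=0$, then $m_\infty=\theta$. Otherwise $\theta-m_\infty$ is a.s. nonzero and orthogonal to $m_\infty$, so $\lim U(t)\ne u^\star$.

(c) The first quantity has the $\chi^2_d$ distribution, so Borel–Cantelli applies. Then use $|U(t+1)-u^\star|\le2|m(t)-\theta|/|\theta|$.

(d) Any $d$ of the $u_j^\star$ are a.s. linearly independent. So $G(t)/t$ has a positive definite limit. Now apply (c).

(e) Let $\bar U$ be the average of the user's own articles up to round $T$. Then $|\bar U-u^\star|^2=O(T^{\gamma-1})$. Since $G\succeq T\bar U\bar U^\top$, we also have $\bar U^\top P\bar U\le1/T$.

Let $v$ maximize $v^\top Pv$ over unit vectors orthogonal to $\bar U$. It is $\mathcal F_T$-measurable. By the Gaussian density bound and Borel–Cantelli, $(v^\top\theta)^2\ge v^\top Pv/\log^4T$ for all large dyadic $T$. On the other hand, $(v^\top\theta)^2=O(T^{\gamma-1})$. This bounds $\operatorname{tr}P(T)$, and monotonicity covers the other times. ∎

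**Proof of Lemma 2.** For $n\ge2$ and $h\ge0$, the function $x\mapsto\log(|x|^2+h)$ is subharmonic on $\mathbb R^n$. Its spherical means about any point are nondecreasing in the radius, and they are unbounded. Its isotropic Gaussian average therefore exceeds its value at the center. Apply this to one summand at a time. ∎

**Proof of Lemma 3.** Let $z$ lie on the circle with diameter $[3a/4,3b/2]$. Every eigenvalue $\lambda$ of $G$ or $G'$ satisfies $|z-\lambda|\ge c\max(\lambda,a)$. Hence $\|A^\top(z-G')^{-1}A\|\le C\ell$. The resolvent identity gives
$$\Pi(z-G')^{-1}A=(z-G)^{-1}\Pi A\,\big(I+A^\top(z-G')^{-1}A\big).$$
By Cayley–Hamilton, on the range of $\Pi$ the matrix $a(z-G)^{-1}$ is a polynomial in $G/a$ of degree less than $d$, with bounded coefficients. Multiply by $(z/a)^r$, apply Cauchy's formula, and take real parts. ∎

**Proof of Lemma 4.** Write (1) as $m_i'=m_i+P_i'\sum_{j\in\mathcal N_i}m_j\epsilon_{ij}$. Up to any fixed time, $m(0)$ and the scalars $\epsilon_{ij}$ have a joint density, and $G_i(t)$ is a rational function of them.

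Take all $\epsilon_{ij}=0$, and take all $m_j(0)$ equal to a unit cyclic vector $u$ of $\Sigma$. Then $G_i(t)=|\mathcal N_i|(\Sigma+tuu^\top)$ has the cyclic vector $u$, so its spectrum is simple. The discriminant of $G_i(t)$ is thus a nonzero rational function, and it a.s. does not vanish.

The second claim holds at time $0$, and we proceed by induction. Let $k$ be an eigenvector of $G_i'$. If $A_i^\top k=0$, then $k$ is an eigenvector of $G_i$ orthogonal to $m_i$, which is excluded. So $k^\top m_i'$ has positive conditional variance. ∎

## B Auxiliary Results used in Proof of Theorem 2

**Proof of Lemma 5.** Since $N\ge\mu$ and $M(0)$ has a density, the projections of its columns span each eigenspace of $G(0)$. So $K_0$ has rank $d$.

The range of $G'-G$ lies in that of $M$. A subspace containing the columns of $M$ is therefore $G$-invariant exactly when it is $G'$-invariant. So replacing $G$ by $G'$ preserves the rank. By (1) and Cayley–Hamilton, replacing $M$ by $M'$ then multiplies the Krylov matrix on the right by a matrix $I+S\otimes B\Xi$. Its determinant is a polynomial in $\Xi$ with constant term $1$, so it is a.s. invertible.

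For the second claim, note that the eigenvalues of $G$ lie in $[c,CT]$. Integrate $(z/a)^r\operatorname{adj}(z-G)/\det(z-G)$ over the circle used in Lemma 3. This expresses $(G/a)^r\Pi_t$ as a polynomial in $G$ of degree less than $d$, with coefficients at most $T^C$. Conversely, $G^rM$ is the sum over clusters of $a^r(G/a)^r\Pi_tM$.

Hence $K_tK_t^\top$ and $\sum_{\text{clusters}}Z_tZ_t^\top$ agree up to a factor $T^C$ in the positive semidefinite order. The summands have orthogonal ranges, so the eigenvalues of the sum are the squared pooled values. ∎

**Proof of Lemma 6.** Condition on $\mathcal F_s$ and fix a cluster. For $s\le t<\tau$, put $Y=\Pi_{t+1}M(t)$ and $W=P'YB$. Lemma 3 and (2) give
$$|Y|\ge(1-C\ell)X_t,\qquad X_{t+1}=|Y+W\Xi|.$$
Let $\Delta=\log(X_{t+1}/|Y|)$. Each row of $\Xi$ contributes to $W\Xi$ a Gaussian that is zero or isotropic on an $N$-dimensional space of matrices. Since $N\ge2$, Lemma 2 gives $\mathbb E[\Delta\mid\mathcal F_t]\ge0$. This is the only place where a second user is needed.

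The inner product $\langle Y,W\Xi\rangle$ has standard deviation $|Y^\top P'YB|\ge cp|Y|^2$. So $\Delta\ge\log(1+cp)$ with probability at least $c$, and
$$\mathbb E[\Delta^2\wedge1\mid\mathcal F_t]\ge cp^2. \tag{4}$$

*Step 1: the norm does not fall.* Put $h_t=|M|^2+N\operatorname{tr}P-\log X_t$. Since $X_t\le|M|$, we have $h_t\ge\log_+(1/X_t)$. The first two terms form a martingale. So $h_t$ has drift at most $C\ell(t)$ per round, and at most $C$ over the window. This proves (a).

For an $H$-visible cluster, the maximal inequality also gives, with probability at least $1-C\Lambda^{-4}$,
$$X_t\ge e^{-\bar H}\quad\text{throughout the window, where }\bar H=H\Lambda^4. \tag{5}$$

*Step 2: the window is short.* Put $f_t=(\bar H+2+\log X_t)_+^2$. Replacing $X_t$ by $|Y|$ lowers $f_t$ by at most $C\bar H\ell$. By Jensen's inequality, adding the noise does not lower its mean. Moreover, for $g\ge1$,
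$$(g+\Delta)_+^2\ge g^2+2g\Delta+(\Delta^2\wedge1).$$
Together with (4), this gives
$$\mathbb E[f_{t+1}\mid\mathcal F_t]\ge f_t-C\bar H\ell(t)+cp^2\,\mathbf 1\{X_t\ge e^{-\bar H}\}.$$
Since $\mathbb E|M(\tau)|^2\le C$, we have $\mathbb Ef_\tau\le C\bar H^2$. Therefore
$$p^2\,\mathbb E\,\#\{t\in[s,\tau):X_t\ge e^{-\bar H}\}\le CH^2\Lambda^8 .$$
By (5) and Markov's inequality, $p^2(\tau-s)\le H^2\Lambda^{12}$ with probability at least $1-C\Lambda^{-4}$.

*Step 3: the other singular values.* Let $\tilde Z$ be defined as $Z_{t+1}$, but with $M(t)$ in place of $M(t+1)$. Lemma 3 gives $\Pi_t\tilde Z=Z_t(I+F_t)$, where $\|F_t\|\le C\ell\le1/2$.

On the range of $\Pi_{t+1}$, the matrix $aP'$ is a polynomial in $G'/a$ of degree less than $d$, with bounded coefficients. So (2) gives $Z_{t+1}=\tilde Z(I+E_t)$, where $E_t=S_t\otimes B\Xi$ for an $\mathcal F_t$-measurable matrix with $\|S_t\|\le Cp$.

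Define $\Phi_s=I$ and $\Phi_{t+1}=\Phi_t(I+F_t)(I+E_t)$. Then $\Pi_s\cdots\Pi_{t-1}Z_t=Z_s\Phi_t$, and hence
$$\sigma_k(Z_t)\ge\sigma_k(Z_s)/\|\Phi_t^{-1}\|. \tag{6}$$

We claim that $\mathbb E[\log|\det(I+E_t)|\mid\mathcal F_t]\ge-Cp^2$. On the symmetric event $\{\|E_t\|\le1/2\}$, the logarithm is at least $\operatorname{tr}E_t-C\|E_t\|^2$, and the trace has mean zero there. The complementary event has probability at most $Cp^4$.

On the complement we use the inequality of Carbery and Wright (2001): a polynomial $q$ of degree $n$ in standard Gaussians satisfies $\mathbb P\big(|q|\le\delta(\mathbb Eq^2)^{1/2}\big)\le Cn\delta^{1/n}$. Our determinant has bounded coefficients and constant term $1$, so its second moment lies in $[c,C]$. Its logarithm therefore has bounded second moment, and Cauchy–Schwarz proves the claim.

Now put
$$\Psi_t=\tfrac{dN}2\log(1+|\Phi_t|^2)-\log|\det\Phi_t|\ \ge\ \log_+\|\Phi_t^{-1}\|.$$
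The factor $I+F_t$ raises $\Psi$ by at most $C\ell$. Since $E_t$ is centered, the factor $I+E_t$ raises the mean of $|\Phi|^2$ by a factor of at most $1+Cp^2$. By Jensen's inequality and the claim, $\Psi$ has drift at most $C(\ell+p^2)$.

Stop at $\tau\wedge(s+\lceil H^2\Lambda^{12}/p^2\rceil)$. At this time $\mathbb E\Psi\le CH^2\Lambda^{12}$, so $\Psi\le H^2\Lambda^{16}$ with probability at least $1-C\Lambda^{-4}$. Step 2, inequality (6) and a union bound over the clusters prove (b). ∎

## C Proof of Theorem 3

**Part (a).** The two users share $G,P,A,L$. Put $M=[m_i,m_j]$, and suppose that with positive probability they do not learn. Let $a=\lambda_{\min}(G(0))$.

The eigenvalues of $G(t)$ are nondecreasing. So there are $b$ and $\rho$ such that, for any $\varepsilon>0$, we can localize to the following conditions with $\mathbb P(\zeta=\infty)>0$:

- $G$ and $G'$ have an eigenvalue in $[a,b]$ and none in $(b,2b)$;
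- $|m_i|,|m_j|\in[\rho,1/\rho]$ and $\ell\le\varepsilon$.

Put $X=|\Pi M|$ and $w=|\Pi A|\ge\rho X$. By Lemma 4, $X>0$. By (1), $X'=|Y+W\Xi|$, where
$$Y=\Pi'M,\qquad W=P'\Pi'A(I+L)^{1/2},$$
and $\Xi$ is a standard Gaussian matrix with two columns. For small $\varepsilon$, Lemma 3 gives $|Y|\ge X-C\varepsilon w$ and $|W|\ge c\max(w,|Y|)$.

Consider the function $\exp(\mathbb E\log|Y+W\Xi|)-|Y|$ on the compact set $\{|W|=1,\ |Y|\le1/c\}$. It is continuous, and it is positive by Lemma 2. So it is at least some $c_1>0$. By homogeneity, for small $\varepsilon$,
$$\mathbb E[\log X'\mid\mathcal F_t]\ge\log\big(X+(cc_1-C\varepsilon)w\big)\ge\log X+c_2,$$
where $c_2>0$. But $\log X\le|M|$, and $M$ is an $L^2$-bounded martingale. Optional stopping gives $\zeta<\infty$ a.s., a contradiction. ∎

**Part (b).** We may assume that $\mathcal G$ is connected and $N\ge2$.

*Step 1: failure spreads.* Given $\mathcal F_t$, the determinant $\det(\theta_j,U_j(t+1))$ is Gaussian with variance at least $c/t$. So on any fixed event of positive probability, its square has integral at least a constant times $1/t$. It follows, as in Jeulin's lemma, that
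$$\sum_t\det(\theta_j,U_j(t))^2=\infty\quad\text{a.s.} \tag{7}$$

Suppose that $i$ does not learn, and let $v$ span the range of $P_i(\infty)$. Then $v^\top G_i(t)v$ is bounded, so $\sum_t(v^\top U_j(t))^2<\infty$ for every friend $j$. If $j$ learned, we would have $v\perp\theta_j$, contradicting (7). So $j$ does not learn. Both $v$ and the range of $P_j(\infty)$ are orthogonal to $m_j(\infty)$, so this range is also spanned by $v$. By connectivity, everybody fails along the same direction $v$.

*Step 2: linearization.* Suppose that this event has positive probability. Let $\phi_j$ be the angle of $m_j$, and let $\psi_j$ be the angle of the top eigenvector of $G_j$, both modulo $\pi$. All these angles have the same limit. Also, $\|P_j\|/|m_j|$ has a positive limit.

Restrict the event so that all $|m_j|$ stay in some $[\rho,1/\rho]$. Choose positive constants $(c_j)$ in the support of the law of the limits of $\|P_j\|/|m_j|$. Taking differences of angles in $(-\pi/2,\pi/2]$, put
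$$y_j=(\phi_j-\psi_1)/c_j,\qquad b_j=\psi_j-\psi_1,\qquad z=(y,b).$$
By Lemma 4, $z\ne0$. For any $\varepsilon>0$ we can localize, with $\mathbb P(\zeta=\infty)>0$, so that $|z|$, $\ell_j$, $\|P_j\|^{-1}/t$ and $\big|\|P_j\|/|m_j|-c_j\big|$ are all at most $\varepsilon$.

The eigenvalue gap of $G_j$ is of order $t$, so $\psi_j$ moves by $O(|z|/t)$ in one round. In (1), the noise along the top eigenvector of $G_j'$ has standard deviation $O(1/t)$. Along the bottom eigenvector, its standard deviation is
$$(1+O(\varepsilon))\,\|P_j\|\Big(\sum_{l\in\mathcal N_j}\sin^2(\phi_l-\psi_j')\Big)^{1/2}.$$
Hence, up to an error that is $o(|z|)$ in probability as $\varepsilon\to0$,
$$b'=b,\qquad y_j'=y_j+\Big(\sum_{l\in\mathcal N_j}(c_ly_l-b_j)^2\Big)^{1/2}\xi_j, \tag{8}$$
with independent standard Gaussians $\xi_j$. Since $\mathcal G$ is connected and $b_1=0$, the total variance in (8) is of order $|z|^2$.

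*Step 3: instability.* We claim that, for some $\omega>0$, recursion (8) satisfies $\mathbb E\log|(y',\omega b)|>\log|(y,\omega b)|$ for all $z\ne0$. Otherwise, take counterexamples with $\omega\to\infty$ and $|(y,\omega b)|=1$. Then $b\to0$, and along a subsequence $(y,\omega b)\to(y^0,b^0)$.

If $y^0\ne0$, the limiting noise is a sum over $l$ of independent Gaussians of scale $c_l|y_l^0|$, isotropic on the coordinates in $\mathcal N_l$. Since $|\mathcal N_l|\ge2$, this contradicts Lemma 2.

If $y^0=0$, then $z\to0$. Expanding the logarithm, twice the expected increment is at least $\mathbb E|y'-y|^2-O(|z|^4)>0$. This is again a contradiction, and the claim follows.

By homogeneity and compactness, the expected increment under (8) is at least some $c>0$. For the true recursion, $|z'|$ is at least a constant times $|k_j'^\top m_j'|/|m_j'|$, where $k_j'$ is the bottom eigenvector of $G_j'$. For some $j$, the numerator comes from a Gaussian with standard deviation of order $|z|$. So the negative parts of $\log(|z'|/|z|)$ are uniformly integrable.

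For small $\varepsilon$, the true expected increment is therefore at least $c/2$. Since $z$ is bounded, $\zeta<\infty$ a.s., a contradiction. Thus everybody learns, and Lemma 1(d) gives the rate. ∎

## D Proof of Theorem 4

Let $i$ be the given user. We omit her index from $G,P,A,L$, and put $p_t=\|P(t)\|$. Let $\beta^\star$ be the supremum of those $\beta$ for which, with positive probability, everybody learns and $p_t=O(t^{-\beta})$. If the theorem fails, parts (b) and (e) of Lemma 1 give $\beta^\star>1/3$.

Fix $\beta\in(1/3,\min(\beta^\star,1/2))$. We work on the event above for a slightly larger exponent, which absorbs logarithmic factors. On this event, every friend $j$ has $\|P_j(t)\|=O(1/t)$ by Lemma 1(d).

*Step 1: the slow direction.* Let $A_\star$ have the $d-1$ independent columns $u_j^\star$, $j\in\mathcal N_i$, and let $n$ be a unit normal to them. By Lemma 1(c), $m_i-\theta_i=O(t^{-\beta/2})$, while $m_j-\theta_j=O(t^{-\beta})$ for the friends.

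It follows that $G/t=A_\star A_\star^\top+O(t^{-\beta/2})$. So the bottom unit eigenvector of $G$ is $k=n+O(t^{-\beta/2})$, and the other eigenvalues are of order $t$. By Lemma 1(c) again, the component of $m_i-\theta_i$ orthogonal to $k$ is $O(t^{-\beta})$. Hence so is its component orthogonal to $n$. In coordinates $(n^\perp,n)$, with $A_\star$ now a square matrix,
$$A=\begin{pmatrix}A_\star+O(t^{-\beta})\\O(t^{-\beta/2})\end{pmatrix},\qquad\frac Gt=\begin{pmatrix}A_\star A_\star^\top+O(t^{-\beta})&O(t^{-\beta/2})\\O(t^{-\beta/2})&O(t^{-\beta})\end{pmatrix}.$$
These estimates are unchanged by the rotation of angle $O(t^{-\beta/2})$ that takes $n$ to $k$.

Let $Q$ be the projection on $k^\perp$, and let $\lambda'=1/p_{t+1}=O(t^{1-\beta})$. Inverting on $k^\perp$, we obtain
$$J:=A^\top Q(G-\lambda')^{-1}QA=t^{-1}\big(I+O(t^{-\beta})\big).$$
The eigenvalue equation for $k'$ gives $Qk'=-(G-\lambda')^{-1}QAA^\top k'$. Therefore
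$$(I+J)A^\top k'=(k^\top k')A^\top k,\qquad k^\top k'=1-O(t^{-2}).$$

Put $w=(k^\top m_j)_{j\in\mathcal N_i}=(x,y)$, where $x$ is the coordinate of user $i$. By the last display and (1),
$$w'=(1-1/t)\,w+O(t^{-1-\beta})|w|+\text{noise}. \tag{9}$$
The error term is $\mathcal F_t$-measurable, and the noise coordinates are independent centered Gaussians. Those of $y$ have standard deviation $O(1/t)$. That of $x$ has standard deviation $s_t$ of order $p_t|w|$. We also have
$$p_t-p_{t+1}\le k^\top(P-P')k\le Cs_t^2,\qquad\frac1{p_{t+1}}-\frac1{p_t}\le|A^\top k|^2\le C|w|^2. \tag{10}$$
We localize so that these bounds and $p_t\le Ct^{-\beta}$ hold with deterministic constants.

*Step 2: decay of $w$.* Choose $r\in(1-2\beta,\beta)$, which is possible because $\beta>1/3$. Put
$$v=(|y|^2+1/t)^{1/2},\qquad g=(x^2+v^2)^{1/2},\qquad f_t=g+t^rv .$$
We bound the effect of (9) in three parts.

- Since $r<\beta$, the drift and the change of $t$ turn $f_t$ into at most $\big(1-(1-r-o(1))/t\big)f_t+Ct^{r-3/2}$.
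- We have $\partial_x^2g=v^2/g^3$ and $s_t\le Ct^{-\beta}g$. Split according to whether the noise in $x$ exceeds $g/2$. In expectation this noise adds at most $Ct^{-2\beta}v+t^{-2}g$. This is $o(f_t/t)$ because $r>1-2\beta$.
- The Hessians of $g$ and $v$ have norm at most $C\sqrt t$. So the noise in $y$ adds at most $Ct^{r-3/2}$ in expectation.

Hence
$$\mathbb E[f_{t+1}\mid\mathcal F_t]\le\Big(1-\frac{1-r-o(1)}t\Big)f_t+Ct^{r-3/2}.$$
For $0<\kappa<1/2-r$, the process $t^\kappa f_t$ is thus eventually a nonnegative supermartingale up to a summable drift, and so it is bounded. Letting $r$ decrease to $1-2\beta$ gives
$$|w_t|=O(t^{-\kappa})\qquad\text{for every }\kappa<2\beta-\tfrac12. \tag{11}$$

*Step 3: contradiction.* Localize the bound (11) as well. By (9),
$$\mathbb E[x'^2\mid\mathcal F_t]\ge x^2+s_t^2-C|w|^2/t.$$
Sum this over $T\le t<2T\wedge\zeta$. On $\{\zeta>T\}$, the final value of $x^2$ is at most $CT^{-2\kappa}(1+T^{-2\beta}\max_{t<2T}\xi_t^2)$, where the $\xi_t$ are standard Gaussians. So the expected sum of the $s_t^2$ is at most $CT^{-2\kappa}$.

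By (10) and Borel–Cantelli, $p_T-p_{2T}=O(T^{-2\kappa}\log^2T)$ along dyadic $T$. Since $p_t\to0$, we get $p_t\le t^{-2\kappa+o(1)}$. Therefore $\beta^\star\ge4\beta-1$.

If $\beta^\star\le1/2$, let $\beta$ increase to $\beta^\star$. This gives $\beta^\star\le1/3$, a contradiction.

If $\beta^\star>1/2$, we may take both $\beta$ and $\kappa$ close to $1/2$. The second bound in (10) then gives $1/p_t=O(t^{1-2\kappa})$, which contradicts $p_t=O(t^{-\beta})$. ∎
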